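# Separators in facets of the clique partitioning polytope

Claude

*Autonomous unpublished manuscript*

The support of a facet of the clique partitioning polytope $\mathcal P_n$ is the graph formed by the edges with nonzero coefficient. Grötschel and Wakabayashi showed that nontrivial facets have 2-connected supports. We ask into how many components a support can fall when $k$ nodes are deleted. The maximum, over all $n$ and all facets, is exactly $p_k-\binom k2$, where $p_k$ is the $k$th Bell number. More generally, a Hall-type condition characterizes the families of sets that occur as neighbourhoods of such components. We also determine all facets of the projection of $\mathcal P_n$ onto the edges of a 3-tree. Apart from nonnegativity and triangle inequalities, they are glued from fourteen inequalities on four nodes. A large subclass defines facets of $\mathcal P_n$ itself, some with planar support and exponentially large coefficients.

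*Key words:* Polyhedral combinatorics, clique partitioning, multicuts, separators, 3-trees.

## 1. Introduction and notation

This paper concerns the ways in which the graph underlying a facet of $\mathcal P_n$ can be cut into pieces. Section 2 states the problem and its solution and discusses earlier work. The necessary condition is derived in Section 3, and the facets that prove it sufficient are constructed in Section 4. Section 5 treats 3-trees. Section 6 records what remains open and settles a question on lifting from [12].

For a finite set $V$, let $E(V)$ be the edge set of the complete graph on $V$, and let $\Pi(V)$ be the set of partitions of $V$ into *blocks*. The edges inside the blocks of $\sigma\in\Pi(V)$ form a *clique partitioning*, with incidence vector $x(\sigma)$. The convex hull of these vectors is the full-dimensional polytope $\mathcal P(V)$, also written $\mathcal P_n$ if $|V|=n$. Its number of vertices is the Bell number $p_n$. We write $\sigma|S$ for the partition induced on $S$, $[B:B']$ for the set of edges between $B$ and $B'$, and $b(F)$ for $\sum_{e\in F}b_e$.

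A *root* of a valid inequality $a^Tx\le\alpha$ is a partition that satisfies it with equality. The *support* $G_a$ consists of the edges $e$ with $a_e\ne0$ and their endnodes. We use two elementary facts.

**(G)** If partitions of $V_1$ and $V_2$ agree on $V_1\cap V_2$, then uniting the blocks that meet gives a common extension to $V_1\cup V_2$.

**(M)** If no edge of $G_a$ joins two blocks $B,B'$ of a root, then merging them gives another root. Hence $b([B:B'])=0$ for every equation $b^Tx=\beta$ satisfied by all roots.

## 2. The separator problem

By Corollary 3.2(c) of Grötschel and Wakabayashi [12], deleting one node never disconnects the support of a facet. What can happen when more nodes are deleted?

Call a family $N_1,\dots,N_m$ of finite sets *realizable* if there are a facet of some $\mathcal P(V)$ with support $G$, a set $S\subseteq V$, and distinct components $U_1,\dots,U_m$ of $G-S$ such that $N_i$ is the set of neighbours of $U_i$ in $S$. Sets may be repeated, and $G-S$ may have further components. Let $R(N)$ be the set of clique partitionings $A\subseteq E(N)$ with $|A|\ge2$.

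**Theorem 2.1.** *A family $N_1,\dots,N_m$ with $m\ge2$ is realizable if and only if*

$$\Big|\bigcup_{i\in I}R(N_i)\Big|\ \ge\ |I|\qquad\text{for every proper subset } I\text{ of }\{1,\dots,m\}.\tag{2.1}$$

The proof occupies Sections 3 and 4.

**Corollary 2.2.** *The largest number of components obtained by deleting $k$ nodes from the support of a facet of $\mathcal P_n$, with $n$ arbitrary, is $p_k-\binom k2$. In particular, every facet support with at least four nodes is 3-connected.*

**Proof.** If $|S|=k$, then $|R(S)|=p_k-\binom k2-1$. If there are $m\ge2$ components, (2.1) gives $m-1\le|R(S)|$. For $k\ge3$, the family of $|R(S)|+1$ copies of $S$ satisfies (2.1). For $k\le2$ the bound is 1, which a triangle inequality attains. □

For $k=1,\dots,6$ the values are $1,1,2,9,42,188$. Thus $K_{3,3}$ and $K_{4,10}$ support no facet, whatever the coefficients, even if edges are added within the side of size 3 or 4.

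Most work since [12] has produced particular classes of facets [1, 6, 10, 14] or operations that make new facets from old ones [2, 13, 15]. See [1] for a survey. Oosten, Rutten and Spieksma [15] classified the facets with right-hand side 1 or 2. We shall use the zero-lifting theorem [2, 7, 10]: a facet-defining inequality of $\mathcal P_k$ remains facet-defining for $\mathcal P_n$, $n>k$.

The closest earlier work is that of Chopra [5]. For a graph $G$, let $\mathcal P(G)$ be the projection of $\mathcal P(V(G))$ onto the edges of $G$. Up to the substitution $x\mapsto1-x$, this is the multicut polytope of $G$. Chopra described it for series-parallel and 4-wheel free graphs. The case $k=2$ of Corollary 2.2 is an easy relative of the decomposition along two nodes used for those graphs. Every 3-tree with five or more nodes contains a 4-wheel, so Section 5 goes beyond these classes. We know of no earlier bound for separators of arbitrary size.

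Splitting an inequality along a separator is a classical idea. It appears in Chvátal [8], Barahona [3] and Barahona and Mahjoub [4], and in the junction tree method [16]. We use it in Lemma 3.2 and Theorem 5.2.

## 3. Value functions

A function on $\Pi(S)$ is *affine* if it has the form $\pi\mapsto\gamma+w^Tx(\pi)$. Functions are *independent* if no nontrivial linear combination of them is affine. For a clique partitioning $A$, put $x^A:=\prod_{e\in A}x_e$.

**Lemma 3.1.** *Let $N\subseteq S$. The functions $x^A$, where $A\subseteq E(N)$ is a clique partitioning, form a basis of the functions on $\Pi(S)$ that depend only on $\pi|N$.*

**Proof.** We have $x^A(\pi)=1$ exactly when the clique partitioning of $\pi|N$ contains $A$. So the matrix of values is unitriangular with respect to inclusion. □

Let $a^Tx\le\alpha$ be valid for $\mathcal P(V)$ and let $S\subseteq V$. Let $U\subseteq V\setminus S$ be such that all edges of $G_a$ meeting $U$ lie in $E(S\cup U)$. Every component of $G_a-S$ is such a set. Let $a^U$ agree with $a$ on the edges meeting $U$ and vanish elsewhere. The *value function* of $U$ is

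$$f_U(\pi):=\max\{(a^U)^Tx(\tau)\mid \tau\in\Pi(S\cup U),\ \tau|S=\pi\},\qquad \pi\in\Pi(S).$$

By (G), it depends only on the partition induced on the neighbours of $U$.

**Lemma 3.2.** (a) *Every root $\sigma$ satisfies $(a^U)^Tx(\sigma)=f_U(\sigma|S)$.*

(b) *If $a^Tx\le\alpha$ defines a facet, then the value functions of any proper subfamily of the components of $G_a-S$ are independent.*

**Proof.** (a) Otherwise, gluing $\sigma|(V\setminus U)$ to a maximizer $\tau$ gives a partition that violates the inequality.

(b) Suppose that $\sum\lambda_if_{U_i}=\gamma+w^Tx$ with $\lambda\ne0$ and $w$ supported on $E(S)$. By (a), all roots satisfy $(\sum\lambda_ia^{U_i}-w)^Tx=\gamma$. The vector on the left is nonzero, so it is a nonzero multiple of $a$. But it vanishes on the edges meeting an omitted component, a contradiction. □

**Proof of necessity in Theorem 2.1.** The value functions of the $U_i$, $i\in I$, are independent. By Lemma 3.1 they lie, modulo affine functions, in the span of the $x^A$ with $A\in\bigcup_{i\in I}R(N_i)$. □

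## 4. Facets with prescribed value functions

We now prove a converse of Lemma 3.2(b). The building block encodes a clause, as is customary in reductions from satisfiability. It is designed to have so many optimal partitions that its value function survives the passage from a valid inequality to a facet.

A *clause* on a set $W$ is a disjunction of *literals* "$x_{vw}=1$" or "$x_{vw}=0$". List every literal twice, as $\ell_1,\dots,\ell_r$. Let $\ell_j$ concern the pair $(v_j,w_j)$, ordered in the same way for both copies. The *gadget* of the clause is a set $Z$ of new nodes $z$ and $u_j,q_j,q'_j$ $(1\le j\le r)$, with the following edge weights.

- The edges $u_jv_j,\ u_jw_j$ have weights $1,1$ if $\ell_j$ asks for the value 1, and $2,-1$ otherwise.
- The edges $u_jq_j,\ u_jq'_j$ have weight 2, the edges $zq_j,\ zq'_j$ have weight 4, and $q_jq_j'$ has weight $-2$.
- The edge $zu_j$ and the edges from $\{q_j,q'_j\}$ to $\{v_j,w_j\}$ and to $\{q_k,q'_k\}$, $k\ne j$, are *forbidden*. Their weight is negative and exceeds the sum of all positive weights in absolute value.

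All other weights are zero.

If $\eta\in\Pi(W)$ satisfies the clause, a *standard extension* of $\eta$ to $W\cup Z$ is obtained as follows. Select a true literal $\ell_j$, form the block $\{z,q_j,q'_j\}$, and add $u_j$ to the block of $v_j$. For each $k\ne j$, do one of two things:

- *park* $u_k$: pair it with one of $q_k,q'_k$ and leave the other a singleton;
- *release* $u_k$, provided that $\ell_k$ is true: add it to the block of $v_k$ and leave $q_k,q_k'$ singletons.

**Lemma 4.1.** (a) *If $\eta$ satisfies the clause, the maximum weight of an extension is $2r+6$, and all standard extensions attain it. Otherwise the maximum is at most $2r+5$.*

(b) *For each satisfying $\eta$, the incidence vectors of those blocks of its standard extensions that lie in $Z$ span $\mathbb R^Z$.*

(c) *Let $\eta,\eta'$ make a common literal true, and let $d$ be any weight vector on the edges of $E(W\cup Z)$ meeting $Z$. If $d^Tx$ is constant on the standard extensions of $\eta$ and on those of $\eta'$, then the two constants are equal.*

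**Proof.** (a) An optimal extension uses no forbidden edge. The edges at $u_j,q_j,q'_j$ then contribute at most 2 if neither $q_j$ nor $q'_j$ is in the block of $z$, and at most 6 if exactly one is. If both are, they contribute at most 8 when $\ell_j$ is true and at most 7 when it is false. The block of $z$ meets $\{q_j,q_j'\}$ for at most one $j$. This gives the upper bounds, and standard extensions have weight $8+2(r-1)$.

(b) Since literals are listed twice, each $u_k$ can be parked. So $\{q_k\}$, $\{q'_k\}$ and $\{u_k,q_k\}$ occur as blocks, as does some $\{z,q_j,q'_j\}$.

(c) Let $\ell_j,\ell_k$ be the two copies of the common literal. Let $\gamma_j,\gamma_k$ be the $d$-weights from $u_j$ and $u_k$ to the $\eta$-block of $v_j=v_k$. Consider three extensions: select $j$; select $k$; select $j$ and release $u_k$. In each, park all remaining $u_l$ with $q_l$. Their common weight is

$$\gamma_j+\kappa_1=\gamma_k+\kappa_2=\gamma_j+\gamma_k+\kappa_3,$$

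where $\kappa_1,\kappa_2,\kappa_3$ do not depend on $\eta$. So it equals $\kappa_1+\kappa_2-\kappa_3$, and the same holds for $\eta'$. □

**Theorem 4.2.** *Let $m\ge2$ and $N_1,\dots,N_m\subseteq S$, and let $f_i:\Pi(S)\to\mathbb Z$ depend only on $\pi|N_i$. Suppose that $f_1+\dots+f_m$ is affine and that any $m-1$ of the $f_i$ are independent. Then, for some $V\supseteq S$, there is a facet-defining inequality $b^Tx\le\beta$ of $\mathcal P(V)$ such that $G_b-S$ has exactly $m$ components $U_1,\dots,U_m$, the neighbours of $U_i$ lie in $N_i$, and $f_{U_i}-f_i$ is constant.*

**Proof.** (a) *A valid inequality.* Adding constants, we may assume that $2\le f_i\le t-2$ for some integer $t$. Write $\sum f_i=\gamma+w^Tx$ and give $E(S)$ the weights $-w$. For each $i$, take a matching $M_i$ of $t$ edges of weight 1 on new nodes. Let $W$ consist of $S$ and the nodes of these matchings.

For every $i$, every $\rho\in\Pi(N_i)$ and every $X\subseteq M_i$ with $|X|>f_i(\rho)$, form the clause saying that $x$ differs somewhere on $E(N_i)\cup M_i$ from the incidence vector of $\rho$ and $X$. It has one literal for each edge of $E(N_i)\cup M_i$. Attach its gadget, with all weights multiplied by $t$. Let $Y_i$ consist of the nodes of $M_i$ and of all gadgets with index $i$. Put $V:=S\cup Y_1\cup\dots\cup Y_m$, and call the resulting weight vector $a$.

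Fix $\pi\in\Pi(S)$. An extension of $\pi$ that uses more than $f_i(\pi)$ edges of $M_i$ violates a clause, which costs at least $t$. Hence the edges meeting $Y_i$ contribute at most $f_i(\pi)+c_i$, where $c_i$ is the sum of the maximum weights of its gadgets. So $a^Tx\le\gamma+\sum c_i$ is valid.

Equality holds for the following *standard roots over $\pi$*. Choose sets $X_i\subseteq M_i$ with $|X_i|=f_i(\pi)$. Extend $\pi$ to $\eta\in\Pi(W)$ by making the edges of the $X_i$ blocks and the other matching nodes singletons. Then choose a standard extension of $\eta$ for every gadget and glue them by (G).

Our inequality is a positive combination of facet-defining inequalities, each tight at all its roots. One of them, $b^Tx\le\beta$, has a positive coefficient on some edge of $M_1$. Scale it so that this coefficient is 1.

(b) *The support of $b$.*

*Claim 1. The vector $b$ vanishes between different gadgets, between $Y_i$ and $Y_j$ for $i\ne j$, and between $Y_i$ and $S\setminus N_i$.*

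*Proof.* No edge of $G_a$ joins two gadgets $Z,Z'$, and for fixed $\eta$ their extensions are chosen independently. By (M), $b([B:B'])=0$ for all blocks $B\subseteq Z$ and $B'\subseteq Z'$ of these extensions. This expression is bilinear in the incidence vectors of $B$ and $B'$, so Lemma 4.1(b) gives $b=0$ on $[Z:Z']$.

For fixed $\pi$, the blocks of standard roots that lie in $Y_i$ span $\mathbb R^{Y_i}$. Indeed, Lemma 4.1(b) accounts for the gadget nodes, and each node of $M_i$ is the only node of $W$ in its block for a suitable $X_i$. The same argument therefore gives $b=0$ on $[Y_i:Y_j]$.

Finally, let $v\in S\setminus N_i$ and let $\pi$ consist of singletons. The block of $v$ consists of $v$ and nodes of the $Y_j$ with $j\ne i$. Merging it with the blocks inside $Y_i$ gives $b=0$ on $[Y_i:\{v\}]$. This proves Claim 1.

From now on, value functions refer to $b$.

*Claim 2. Let $U$ be $Y_i$, or a component of $G_b-S$ contained in $Y_i$. Then $b^U$ has a constant value $\lambda$ on $M_i$, and $f_U-\lambda f_i$ is constant.*

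*Proof.* By Lemma 3.2(a), $(b^U)^Tx=f_U(\pi)$ on all standard roots over $\pi$. Let $Z\subseteq Y_i$ be a gadget. By Claim 1, changing its extension affects only the terms on edges meeting $Z$. So the sum of these terms is a function $h(\eta)$.

We show that $h$ is constant. Let $\eta$ and $\eta'$ make true the literals of this clause on the edges $e$ and $e'$, respectively. Pick $e''\in M_i\setminus\{e,e'\}$. As $2\le f_i\le t-2$, membership in $X_i$ can be prescribed for any two edges. So some standard root makes the literals on $e,e''$ true, and another makes those on $e',e''$ true. Three applications of Lemma 4.1(c) give $h(\eta)=h(\eta')$.

It follows that $f_U(\pi)-b^U(X_i)$ is constant over all standard roots. Since $X_i$ is an arbitrary subset of $M_i$ of size $f_i(\pi)$, Claim 2 follows.

Thus $f_{Y_i}-\lambda_if_i$ is constant for some $\lambda_i$, and $\lambda_1=1$. Every $\pi$ extends to a root of $b^Tx\le\beta$, so $\sum\lambda_if_i$ is affine. By the hypotheses on the $f_i$, all $\lambda_i$ equal 1.

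No $f_i$ is constant, so every $Y_i$ contains a component of $G_b-S$. If some $Y_i$ contained two, their value functions would be dependent by Claim 2. As another $Y_j$ contains a third component, this contradicts Lemma 3.2(b). Hence each $Y_i$ contains exactly one component $U_i$, and $f_{U_i}=f_{Y_i}$. □

**Proof of sufficiency in Theorem 2.1.** Put $S:=\bigcup N_i$. If the inequality in (2.1) also holds for $I=\{1,\dots,m\}$, append copies of $S$ until the family has $|R(S)|+1$ members. This preserves (2.1). We may thus assume that $R:=\bigcup R(N_i)$ has exactly $m-1$ elements.

Consider the $m\times(m-1)$ matrix $(c_{iA})$, $A\in R$, with distinct indeterminates in the positions $A\in R(N_i)$ and zeros elsewhere. By (2.1) and Hall's theorem, all its maximal minors are nonzero polynomials. Substitute nonzero integers that keep these minors nonzero. The rows then satisfy an integral relation with no zero coefficient, so after scaling they sum to zero.

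Apply Theorem 4.2 to $f_i:=\sum_Ac_{iA}x^A$. Since $R(N_i)\ne\emptyset$, we have $|N_i|\ge3$, and $x^{E(N_i)}$ occurs in $f_i$. By Lemma 3.1, $f_i$ is not determined by the partition of a proper subset of $N_i$. So every node of $N_i$ is a neighbour of $U_i$. □

## 5. Facets from 3-trees

For a triangle $T$ the set $R(T)$ has one element. We denote its monomial by $y_T$, so $y_T=1$ exactly when $T$ lies in one block. The two sides of a 3-node separator need only cancel this one term, and this makes an explicit description possible.

A *3-tree* $G$ is obtained from $K_4$ by repeatedly joining a new node to a triangle. Its copies of $K_4$ are called *cells*. The incidence graph of cells and triangles is a tree.

A *tile* is one of the following functions on the partitions of a cell, under any labelling of its nodes by $1,2,3,4$. The *ports* of a function are the triangles $T$ for which $y_T$ has a nonzero coefficient.

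$$\begin{aligned}
t_0&=1-x_{12}-x_{13}-x_{14}+x_{23}+x_{24}+x_{34}\\
t_1&=1-x_{12}-x_{13}-x_{14}+x_{24}+x_{34}+y_{123}\\
t_2&=1+x_{12}+x_{13}+x_{23}-x_{14}-x_{24}-x_{34}-y_{123}\\
t_3&=1+x_{12}-x_{14}-x_{24}+2x_{34}-2y_{123}\\
t_4&=x_{12}+x_{34}-y_{123}-y_{124}\\
t_5&=1-x_{12}-x_{13}-x_{14}+x_{34}+y_{123}+y_{124}\\
t_6&=1+x_{23}-x_{24}-x_{34}-2y_{123}+2y_{124}\\
t_7&=1+x_{13}+x_{23}-x_{14}-x_{24}-x_{34}-y_{123}+y_{124}\\
t_8&=1+x_{13}+x_{23}-x_{14}-x_{24}-x_{34}-3y_{123}+3y_{124}\\
t_9&=x_{12}-y_{123}-y_{124}+y_{134}\\
t_{10}&=1-x_{12}-x_{13}-x_{14}+y_{123}+y_{124}+y_{134}\\
t_{11}&=1+x_{23}-x_{14}-x_{24}-x_{34}-y_{123}+y_{124}+y_{134}\\
t_{12}&=1+x_{23}-x_{14}-x_{24}-x_{34}-2y_{123}+2y_{124}+y_{134}\\
t_{13}&=1-x_{12}-x_{13}-x_{14}+y_{123}+y_{124}+y_{134}-y_{234}
\end{aligned}$$

We denote a partition by its nonsingleton blocks, and the partition into singletons by $0$. For a set $J$ of triangles of a cell, let $C_J$ be the cone of nonnegative functions in the span of $1$, the six $x_e$, and the $y_T$ with $T\in J$. Call a function *small* if it depends only on the partition of some three nodes.

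**Lemma 5.1.** *A function with port set $J$ that is not small spans an extreme ray of $C_J$ if and only if it is a positive multiple of a tile.*

**Proof.** For $J=\emptyset$ this is the known description of $\mathcal P_4$ [9], whose facets are given by the nonnegativity and triangle inequalities and by $t_0\ge0$.

Let $J=\{123\}$. Write the function as $s=f-\sum w_ix_{i4}$, with $f$ a function on $\Pi(\{1,2,3\})$. The indicator of each such partition lies in $C_J$. So extremality forces $f(\pi)=\max(\{0\}\cup\{w(B)\mid B\in\pi\})$, and no $w_i$ is zero because $s$ is not small. Such an $s$ is extreme exactly when the ties in these five maxima determine $w$ up to a factor. For $w_1\ge w_2\ge w_3$ the possibilities are as follows. There are no ties if all $w_i$ are negative.

| signs | possible ties | solution of two ties |
|---|---|---|
| $+,-,-$ | $w_1+w_2=0$; $w_1+w_3=0$; $w_1+w_2+w_3=0$ | $(1,-1,-1)$, giving $t_1$ |
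| $+,+,+$ | $w_1=w_2$; $w_1=w_3$; $w_1=w_2+w_3$ | $(1,1,1)$, giving $t_2$ |
| $+,+,-$ | $w_1=w_2$; $w_1+w_3=w_2$; $w_1+w_2+w_3=0$ | $(1,1,-2)$, giving $t_3$ |

For $|J|\ge2$, take as coordinates the values $s_0$, $s_e$ and $s_T$ $(T\in J)$ of $s$ at the corresponding partitions. The coefficient of $x_e$ is $s_e-s_0$, and that of $y_T$ is $s_T-\sum_{e\subset T}s_e+2s_0$. Let $j_e$ be the number of triangles of $J$ containing $e$. Then $C_J$ is given by nonnegativity of the coordinates and

$$s_e+s_{e'}\ge s_0\quad(e\cap e'=\emptyset),\qquad \sum_{e\subset T}s_e\ge2s_0\quad(T\notin J),\tag{5.1}$$

$$\sum_{T\in J}s_T\ \ge\ D:=\sum_e(j_e-1)s_e+(5-2|J|)s_0.\tag{5.2}$$

If $s_0=0$, then (5.1) is redundant. An extreme ray is then a unit vector, or the sum of the unit vector of an edge with $j_e=2$ and that of a triangle or of an edge with $j_e=0$. Those with two or more ports are $t_4$ and $t_9$. It remains to find the vertices of the section $s_0=1$.

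*Case 1: $J=\{123,124\}$.* Put $r:=s_{34}$ and $h:=\max(0,2-r)$. For fixed $r$, the constraints split into a system for $(s_{12},s_{123},s_{124})$ and the system

$$s_{13}+s_{24}\ge1,\quad s_{14}+s_{23}\ge1,\quad s_{13}+s_{14}\ge h,\quad s_{23}+s_{24}\ge h$$

in nonnegative variables. A vertex must be a vertex of both. The four displayed rows have rank 3, so one of their variables vanishes, and by symmetry $s_{24}=0$. The vertices of the two systems are then:

| | $(s_{13},s_{14},s_{23})$ | $(s_{12},s_{123},s_{124})$ |
|---|---|---|
| $r\le1$ | $(h,0,h)$, $(1,h-1,h)$ | $(1-r,2-2r,0)$, $(1-r,0,2-2r)$ |
| $r\ge1$ | $(1,0,1)$, $(1,1-h,h)$ | $(0,0,0)$, $(r-1,0,0)$ |

These expressions are affine in $r$ on $[0,1]$, $[1,2]$ and $[2,\infty)$. Hence a vertex of the section has $r\in\{0,1,2\}$, and $r=2$ requires the choice $(1,1-h,h)$. Keeping the functions with both ports, we get the vertices $t_6,t_7,t_8$ for $r=0$, none for $r=1$, and $t_5$ for $r=2$.

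For the remaining cases, let $Q\subseteq\mathbb R^6_+$ be defined by (5.1). Each vertex of $Q$ yields vertices of the section, by setting one $s_T$ equal to $\max(0,D)$ and the others to zero. Any further vertex lies over an edge of $Q$ on which $D$ takes both signs.

*Case 2: $J=\{123,124,134\}$.* At a vertex of $Q$, the vector $(s_{23},s_{24},s_{34})$ is a permutation of $(1,1,1)$, $(1,1,0)$ or $(2,0,0)$. The edge opposite to each such edge $e$ has value $\max(0,1-s_e)$, and $D$ equals $-1$, $0$ or $1$, respectively. The first vertex is adjacent only to vertices of the second kind, and $D$ is constant on its unbounded edges. Since $D$ does not decrease along any unbounded edge of $Q$, there are no further vertices. The first kind gives $t_{10}$, the second loses a port, and the third gives $t_{11}$ and $t_{12}$.

*Case 3: $|J|=4$.* Here $D\ge0$ on $Q$, with equality at the vertices, which are the incidence vectors of the triangles and stars. A triangle gives $t_{13}$, and a star gives a small function. □

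A *tiling* in $G$ places a positive multiple $s_K$ of a tile on each member $K$ of a nonempty set of cells, subject to two conditions. Every port is a port of exactly two of the $s_K$, with coefficients summing to zero, and the cells are connected through their ports. Then $\sum_Ks_K\ge0$ is a valid linear inequality, which we call a *tile inequality*.

**Theorem 5.2.** *For every 3-tree $G$, the facets of $\mathcal P(G)$ are defined precisely by the nonnegativity, triangle and tile inequalities in $G$.*

**Proof.** Let $C(K)$ be the cone $C_J$ of the cell $K$ with all four triangles in $J$. We first show that every nonnegative function $s$ in the span of $1$ and the $x_e,y_T$ of $G$ is a sum of functions $s_K\in C(K)$. Let $v$ be the last node added, $T$ its triangle and $K$ its cell. Let $\varphi$ be the sum of the terms of $s$ involving $v$, and let $\mu(\pi)$ be the minimum of $\varphi$ over the extensions of $\pi\in\Pi(T)$ to $K$. By Lemma 3.1, $s_K:=\varphi-\mu$ lies in $C(K)$. The function $s-s_K$ does not involve $v$ and is nonnegative by (G), so induction applies.

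(a) *Completeness.* Let $s\ge0$ define a facet. Consider the cone of families $(s_K)$, $s_K\in C(K)$, in whose sum all $y_T$ cancel. Choose a family with sum $s$ and with as few nonzero members as possible. Decomposing it, we may assume that it spans an extreme ray of this cone.

Join each nonzero $s_K$ to its ports. The resulting forest is connected, since otherwise the family splits. Every port has degree at least two. At a port of degree three or more, the branches could be rescaled subject to just one equation, contrary to extremality.

Each nonzero $s_K$ is extreme in $C_J$, where $J$ is its port set. Indeed, a small perturbation of $s_K$ within $C_J$ can be compensated by rescaling the branch behind each port.

If some $s_K$ is small and has a port, we can add it to the other member at that port, contrary to minimality. If it is small and has no port, it is the only member and gives a nonnegativity or triangle inequality. Otherwise the family is a tiling by Lemma 5.1.

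(b) *Facets.* The nonnegativity and triangle inequalities define facets of $\mathcal P_n$ [12], hence of $\mathcal P(G)$. Let $s=\sum s_K$ come from a tiling, and suppose first that it uses all cells of $G$.

The roots of a tile induce all five partitions on each port, since otherwise a multiple of an indicator function could be subtracted from it. By (G), every root of a tile therefore extends to a root of $s$.

Let $s=s'+s''$, where $s'\ge0$ and $s''\ge0$ are valid for $\mathcal P(G)$. Write $s'=\sum s'_K$ with $s'_K\in C(K)$. Then $s'_K$ vanishes at all roots of $s_K$. A triangle that is not a port of the tiling lies in only one cell, so $s'_K$ has no port that $s_K$ lacks. By Lemma 5.1, $s'_K$ is a multiple of $s_K$. Cancellation at the ports makes all the factors equal. So $s'$ is a multiple of $s$, and $s\ge0$ defines a facet.

In general, $G$ arises from the union of the tiled cells by successively joining new nodes $v$ to triangles $T$. Each such step preserves facets. The roots of a facet induce at least three partitions on $T$, and the blocks of any three span $\mathbb R^T$. Since $v$ may stay alone or join any block, every equation satisfied by all roots has zero coefficients at $v$. □

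A graph of treewidth at most three on four or more nodes is a spanning subgraph of a 3-tree. So every facet of $\mathcal P_n$ with such a support is defined by a tile inequality. In the other direction we have the following result.

**Theorem 5.3.** (a) *Every tile inequality that uses only $t_1,t_4,t_5,t_9,t_{10}$ defines a facet of $\mathcal P(V)$, for every $V$ containing the nodes of its cells.*

(b) *For every $q\ge1$, the polytope $\mathcal P_{3q+6}$ has a facet with planar support of treewidth at most three and with two coefficients in the ratio $2^q$.*

**Proof.** For (b), form a chain $t_1,t_4,t_{12},t_4,t_{12},\dots,t_4,t_1$ with $q$ copies of $t_{12}$. Each copy is entered through its port $134$ and left through its port $124$. Close its port $123$ with a further $t_1$. This tiling has $3q+3$ cells and $3q+6$ nodes. The multiplier doubles after each $t_{12}$, so the edges at node 4 of the two end tiles have coefficients $\pm1$ and $\pm2^q$. No triangle lies in three cells, so each node can be inserted into a face, and the graph is planar.

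We prove the facet property in (a) and (b) together. Let $G$ be the union of the cells. By zero-lifting we may take $V=V(G)$. The roots of the tiles are:

- $t_1$: $12,\ 13,\ 14,\ 14|23,\ 123,\ 124,\ 134$. For $t_5$ add $13|24$, and for $t_{10}$ add $13|24$ and $12|34$.
- $t_4$: $0,\ 13,\ 14,\ 23,\ 24,\ 13|24,\ 14|23,\ 123,\ 124,\ 1234$. For $t_9$ add $34$ and $234$.
- $t_{12}$: $14,\ 24,\ 34,\ 12|34,\ 13|24,\ 123,\ 134,\ 234,\ 1234$.

*Claim. Let $K\ne K'$ be cells, and let $T\subset K$ and $T'\subset K'$ be the first and last ports on the path between them. Then the tiles on this path have roots that agree on the ports, such that the node of $K\setminus T$ is a singleton in $K$ and the node of $K'\setminus T'$ is a singleton in $K'$.*

*Proof.* Call a set of partitions of a triangle *rich* if it has at least three members, at least two of which have exactly one edge. Let $\Sigma(K,T)$ be the set of partitions of $T$ induced by those roots of the tile on $K$ in which the fourth node is a singleton. The lists show that $\Sigma(K,T)$ is rich, with two exceptions in $t_{12}$: it is $\{14,24\}$ at port $124$, and $\{123\}$ at port $123$.

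The roots of a tile carry a set of partitions of one port to a set of partitions of another. In each row below, every rich set contains one of the sets before an arrow, and its image then contains the rich set after that arrow.

| tile | ports | images |
|---|---|---|
| $t_4$ | $123\to124$ | $\{0\}$ or $\{13,23\}\to\{0,14,24\}$; $\{13,123\}\to\{0,12,24\}$; $\{23,123\}\to\{0,12,14\}$ |
| $t_5$ | $123\to124$ | $\{13\}\to\{0,14,24\}$; $\{12,23\}\to\{12,14,124\}$ |
| $t_9$ | $123\to134$ | $\{0\}$ or $\{23\}\to\{0,14,34\}$; $\{12,123\}\to\{13,14,134\}$ |
| $t_9$ | $134\to123$ | $\{14\}\to\{0,12,23\}$; $\{13,34\}\to\{0,13,23\}$ |
| $t_{12}$ | $124\to134$ | $\{24\}\to\{0,13,34\}$; $\{12,14\}\to\{13,14,34\}$ |
| $t_{12}$ | $134\to124$ | $\{34\}\to\{0,12,24\}$; $\{13,14\}\to\{12,14,24\}$ |
| $t_{12}$ | $123\to124$ | $\{0\}\to\{0,14,24\}$; $\{12,13\}\to\{12,14,24\}$; $\{23,123\}\to\{12,24,124\}$ |
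| $t_{12}$ | $123\to134$ | $\{0\}\to\{0,14,34\}$; $\{12,13\}$ or $\{23,123\}\to\{13,34,134\}$ |

By symmetry and the inclusions between the root lists, richness is thus preserved in every passage, except possibly passages through $t_{12}$ towards its port $123$.

If $K$ carries $t_{12}$ and $T$ is its port $123$, then $K'$ is the adjacent $t_1$, and both sets $\Sigma$ contain the one-block partition. The same applies with $K,K'$ exchanged.

Otherwise, carry $\Sigma(K,T)$ and $\Sigma(K',T')$ to a common port on the path that is not a port $123$ of a $t_{12}$. If an end tile is a $t_{12}$ whose port on the path is $124$, choose that port. This happens at one end at most, because all such ports point the same way along the chain. Ports $123$ of copies of $t_{12}$ occur only at the ends of the path, so no exceptional passage is used. Both resulting sets contain two of the three one-edge partitions. Hence they meet, which proves the claim.

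Now let $b^Tx=\beta$ hold at all roots of the tile inequality. Suppose that $b_{uv}\ne0$ for a nonedge $uv$ of $G$. Choose $uv$ so that the distance between the subtree of cells containing $u$ and that of cells containing $v$ is largest. Let $K\ni u$ and $K'\ni v$ be the closest cells.

Extend the roots given by the claim to all tiles and glue them by (G). The block $B$ of $u$ consists of $u$ and nodes that occur only in cells behind $K$, as seen from $K'$. The analogous statement holds for the block $B'$ of $v$. So no edge of $G$ joins $B$ to $B'$, and $b([B:B'])=0$ by (M). All pairs in $[B:B']$ other than $uv$ are farther apart than $u$ and $v$, so $b_{uv}=0$, a contradiction.

Thus $b$ is supported on $G$, and Theorem 5.2 completes the proof. □

The chains $t_1,t_4,t_5,t_4,\dots,t_4,t_1$ include two known classes. On the cells $\{z,i,i+1,i+2\}$ they give the 2-chorded path inequalities of [12] of even length at least four. On the cells $\{z,1,i,i+1\}$ they give the odd wheel inequalities of [6] with at least five spokes. Theorem 5.3(a) allows ports of opposite sign to be identified in any way, and it allows the chain to branch.

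## 6. Final remarks

Theorem 2.1 determines how components can be attached to a separator, but it does not characterize the graphs that are supports. The supports constructed in Section 4 may be very large, and we do not know the least $n$ at which the bound of Corollary 2.2 is attained for general $k$.

We have also not decided exactly which tile inequalities define facets of $\mathcal P_n$. Some do not: gluing $t_1$ to $t_2$ gives a support on five nodes with a node of degree two, which Corollary 2.2 excludes.

Our facet proofs rely on singleton blocks. Grötschel and Wakabayashi [12] suggested that every nontrivial facet might have a root with a singleton block, which is their condition (L). The zero-lifting theorem later made (L) unnecessary for lifting. The suggestion itself is false, as an inequality of hypermetric type [11] shows.

**Theorem 6.1.** *Let $S$ and $T$ be disjoint, with $|S|=3$ and $|T|=5$. Then*

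$$2x([S:T])-4x(E(S))-x(E(T))\le8$$

*defines a facet of $\mathcal P_8$, and none of its roots has a singleton block.*

**Proof.** Let $h$ be $2$ on $S$ and $-1$ on $T$. Twice the slack of a partition is $\sum_Bh(B)(h(B)-1)$. So the inequality is valid, and its roots are the partitions in which every block has $h(B)\in\{0,1\}$. This excludes singletons.

Let $b^Tx=\beta$ hold at all roots, and let $B=\{s,t,t'\}$ with $s\in S$ and $t,t'\in T$. Let $C$ be disjoint from $B$ and consist of one node of $S$ and one or two nodes of $T$. Then $B$, $C$ and the set of remaining nodes form a root, and merging $B$ with $C$ gives another. So $b([B:C])=0$. Comparing the choices of $C$ gives

$$b_{sv}+b_{tv}+b_{t'v}=0\qquad\text{for all }v\notin B.$$

Taking $v\in T$ shows that $b$ is a constant $-\lambda$ on $E(T)$ and equals $2\lambda$ on $[S:T]$. Taking $v\in S$ then gives $-4\lambda$ on $E(S)$. □

## References

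[1] B. Andres, S. Di Gregorio, J. Irmai and J.-H. Lange, "A polyhedral study of lifted multicuts," *Discrete Optimization* 47 (2023) 100757.

[2] H.-J. Bandelt, M. Oosten, J.H.G.C. Rutten and F.C.R. Spieksma, "Lifting theorems and facet characterization for a class of clique partitioning inequalities," *Operations Research Letters* 24 (1999) 235–243.

[3] F. Barahona, "The max-cut problem on graphs not contractible to $K_5$," *Operations Research Letters* 2 (1983) 107–111.

[4] F. Barahona and A.R. Mahjoub, "Compositions of graphs and polyhedra III: Graphs with no $W_4$ minor," *SIAM Journal on Discrete Mathematics* 7 (1994) 372–389.

[5] S. Chopra, "The graph partitioning polytope on series-parallel and 4-wheel free graphs," *SIAM Journal on Discrete Mathematics* 7 (1994) 16–31.

[6] S. Chopra and M.R. Rao, "The partition problem," *Mathematical Programming* 59 (1993) 87–115.

[7] S. Chopra and M.R. Rao, "Facets of the $k$-partition polytope," *Discrete Applied Mathematics* 61 (1995) 27–48.

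[8] V. Chvátal, "On certain polytopes associated with graphs," *Journal of Combinatorial Theory B* 18 (1975) 138–154.

[9] M. Deza, M. Grötschel and M. Laurent, "Complete descriptions of small multicut polytopes," in: *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift* (AMS, Providence, 1991) 221–252.

[10] M. Deza, M. Grötschel and M. Laurent, "Clique-web facets for multicut polytopes," *Mathematics of Operations Research* 17 (1992) 981–1000.

[11] M. Deza and M. Laurent, *Geometry of Cuts and Metrics* (Springer, Berlin, 1997).

[12] M. Grötschel and Y. Wakabayashi, "Facets of the clique partitioning polytope," *Mathematical Programming* 47 (1990) 367–387.

[13] M. Grötschel and Y. Wakabayashi, "Composition of facets of the clique partitioning polytope," in: *Topics in Combinatorics and Graph Theory* (Physica, Heidelberg, 1990) 271–284.

[14] J. Irmai, L.F. Naumann and B. Andres, "Chorded cycle facets of the clique partitioning polytope," arXiv:2411.03407 (2024).

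[15] M. Oosten, J.H.G.C. Rutten and F.C.R. Spieksma, "The clique partitioning problem: facets and patching facets," *Networks* 38 (2001) 209–226.

[16] M.J. Wainwright and M.I. Jordan, "Graphical models, exponential families, and variational inference," *Foundations and Trends in Machine Learning* 1 (2008) 1–305.
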